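# Mean-field limits on balanced predictive coding with chaos and multiple delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative feedback can remove chaotic fluctuations from the readout of a recurrent network, but feedback arrives late. For $N$ neurons with rank-one feedback and a small delay $d$, Kadmon, Timcheck and Ganguli found that the best readout variance scales as $d^2/N$. We determine how far this can be lowered. We consider noiseless tanh networks in the stationary chaotic state of mean-field theory, with stimuli near zero and $N\to\infty$ taken first. We optimize over all stable finite-rank feedback with Gaussian loadings independent of the disorder. There is a positive floor, and its form depends on the number of distinct delays. With $m$ freely chosen delays, none shorter than $d$, the optimal variance is $N^{-1}\exp(-\Theta(d^{-2m/(m+2)}))$ as $d\to0$. We find the exact constant in the exponent for a single delay and for unlimited delays. In the latter case the variance is $N^{-1}\exp(-(1+o(1))\pi^2/(Vd^2))$, where $V$ is the mean squared velocity of the membrane potential.

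## 1 Introduction

A regulator with a delay must act on old information. A classical lesson of control theory is that it can cancel only the part of a disturbance that is predictable one delay ahead [1]. Neural circuits face a further restriction, because any predictor they use has to be assembled from their own leaky neurons and delayed synapses. How much does this restriction cost?

Balanced predictive coding [2] is a natural setting for the question. Kadmon, Timcheck and Ganguli [3] introduced a rate model in which rank-one negative feedback protects a readout from the chaos generated by random connectivity [4]. A delay $d$ limits the feedback strength to $O(1/d)$, and the best readout variance is then of order $d^2/N$. Related tradeoffs between feedback and oscillation occur in spiking networks [5, 6] and are reviewed in [7]. Delay also imposes a power-law floor on symmetric linear networks driven by white noise [8]. These results concern particular architectures, and they leave open what a better one could do against chaos.

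A separate line of work concerns the chaos itself. Yadav, Shaidurov and Kadmon [9] showed that mean-field chaos is perfectly predictable for nonlinearities such as erf. For tanh they found a stretched-exponential spectral tail, which makes prediction imperfect. This suggests that chaos can be cancelled much better than the $d^2$ law indicates, though not completely. What is the true floor? Can a circuit whose synapses share one delay reach it? If not, how many delays are needed?

We answer these questions for the noiseless tanh model of [3], allowing any stable finite-rank feedback with Gaussian loadings independent of the disorder. As in [3], we take the stationary mean-field state as given, and we work near the stimulus $x=0$ used there to study optimal balance. With $m$ delays, the logarithm of the optimal scaled variance is of order $-d^{-2m/(m+2)}$. The exponent is $2/3$ for one delay and $1$ for two. It approaches the value $2$ of an ideal predictor only as $m\to\infty$. Thus, for small $d$, no increase in rank or synaptic strength can replace one more delay.

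Several ingredients are borrowed. Our constructions are hidden feedforward networks [10, 11] that shape fluctuations much as high-order sigma-delta modulators do [12, 13]. The case of unlimited delays uses classical prediction theory [14], and the case of one delay adapts Szegő's extremal argument on a curve [15]. The lower bound for $m$ delays uses a zero count of the kind found in Birkhoff interpolation [16]. The stretched-exponential character of the spectrum is due to [9]. We need two-sided bounds with the exact constant, and we prove them here.

## 2 Low-rank feedback with several delays in a chaotic network

We measure time in membrane time constants and consider

$$\dot{\mathbf h}(t)=-\mathbf h(t)+g\mathcal J\,\mathbf r(t-d)+\frac1N\sum_{l=1}^m WM_lW^T\mathbf r(t-d_l)+W\mathbf b\,x,\qquad r_i=\tanh h_i. \tag{1}$$

The entries of $\mathcal J$ are i.i.d. $\mathcal N(0,1/N)$. The $N\times k$ matrix $W$ has i.i.d. standard Gaussian entries, independent of $\mathcal J$, as is usual in low-rank models [17]. Its first column $\mathbf w$ defines the readout $\hat x=\mathbf w^T\mathbf r/N$.

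A *design* consists of a dimension $k$, real $k\times k$ matrices $M_l$ and delays $d_l\ge d$, none depending on $N$. The model of [3] has $m=k=1$, $d_1=d$ and $M_1=-b$.

**The chaotic state.** For $g>1$, mean-field theory [4] describes a neuron of the unstructured network by a centered stationary Gaussian process $h(t)$. Its covariance $\Delta\in C^2$ satisfies

$$\Delta-\ddot\Delta=g^2q,\qquad q(t)=\langle\tanh h(0)\tanh h(t)\rangle,\qquad \Delta_0:=\Delta(0)>0,\qquad \Delta(\infty)=0. \tag{2}$$

The delay does not enter these equations. We fix such a state and write

$$\gamma=\langle\tanh'h\rangle=1-q(0),\qquad V=\langle\dot h^2\rangle=-\ddot\Delta(0),\qquad q(t)=\int e^{i\omega t}S(\omega)\,d\omega .$$

**The readout variance.** Put

$$A_l=\gamma M_l,\qquad X_l(s)=\frac{e^{-sd_l}}{1+s},\qquad G(s)=\Big(I-\sum_lX_l(s)A_l\Big)^{-1}.$$

A design is *stable* if this inverse exists for all $\operatorname{Re}s\ge0$. Its scaled readout variance is

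$$E=\int\|\mathbf e_1^TG(i\omega)\|^2S(\omega)\,d\omega . \tag{3}$$

The next statement, proved in Section A of the Supplementary Material (SM), derives (3) from the nonlinear network. Its hypothesis is the usual mean-field assumption about the network without feedback.

**Proposition 1.** *Let $\mathbf r^0$ be the rates in (1) with the last two terms removed, started from a history independent of $W$. Assume that $N^{-1}\mathbf r^0(t)^T\mathbf r^0(t')\to q(t-t')$ in probability for all $t,t'\ge0$. Take a stable design, $\mathbf b=\gamma^{-1}(I-\sum_lA_l)\mathbf e_1$, and $x=x_0/\sqrt N$. Starting from the same history, switch on the stimulus at time $0$ and let the structured synapses transmit all later activity. Then $\sqrt N(\hat x(t)-x)$ converges in law to a Gaussian as $N\to\infty$. As $t\to\infty$, the mean of this Gaussian tends to $0$ and its variance tends to $E$.*

All designs therefore transmit the stimulus with unit gain, and their variances can be compared directly. Let $\mathcal E_m(d)$ be the infimum of $E$ over stable designs with $m$ delays, and let $\mathcal E_\infty(d)=\inf_m\mathcal E_m(d)$.

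One universal constant appears in the answer. Let $\mu_0$ be harmonic measure, seen from infinity, on the closed curve $\mathcal C_0=\{i\theta e^{i\theta}:|\theta|\le\pi/2\}$, and put $\Gamma=\int|\zeta|^{2/3}d\mu_0(\zeta)$.

**Theorem 2.** *Fix a state satisfying (2) and let $\Lambda=\pi^2/(Vd^2)$. Then $\mathcal E_\infty(d)>0$ for every $d>0$. As $d\to0$,*

$$\log\mathcal E_\infty(d)=-(1+o(1))\,\Lambda, \tag{4}$$

$$\log\mathcal E_m(d)=-\Theta\big(\Lambda^{m/(m+2)}\big)\quad\text{for each fixed }m\ge1, \tag{5}$$

$$\log\mathcal E_1(d)=-(1+o(1))\,\tfrac32\,\Gamma\,\Lambda^{1/3}. \tag{6}$$

*The implied constants in (5) depend on $m$ and on the state.*

**Reduction to a scalar filter.** Write $\|T\|^2=\int|T(i\omega)|^2S(\omega)\,d\omega$. Every stable design has $E\ge\|T\|^2$, where $T=G_{11}$.

The Paley–Wiener theorem for Volterra equations [18, Ch. 2] says that stability makes $G-I$ the Laplace transform of an integrable kernel. Thus $T=1+\hat K$ with $K\in L^1(0,\infty)$. The Neumann series for this kernel is a finite sum on every bounded time interval. It gives

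$$K(t)=e^{-t}\sum_{\alpha\in\mathbb N^m\setminus\{0\}}K_\alpha\,(t-\alpha\cdot\mathbf d)_+^{|\alpha|-1}, \tag{7}$$

where the $K_\alpha$ are real, $\mathbf d=(d_1,\dots,d_m)$, and $t_+^0$ is the unit step. Our lower bounds apply to $\|T\|^2$. Our upper bounds use the following converse.

**Lemma 3.** *Fix the delays and a real polynomial $P$ in $m$ variables with $P(0)=1$. There are stable designs with $E$ arbitrarily close to $\|P(X_1,\dots,X_m)\|^2$.*

*Proof.* Write $P=\sum P_\alpha X^\alpha$. Consider the space of polynomials in $Y_1,\dots,Y_m$ of degree at most $\deg P$. Let $A_l$ multiply by $Y_l$ and discard terms of higher degree. Then $\sum X_lA_l$ is nilpotent, so the design is stable. Moreover, $G$ maps the polynomial $1$ to $\sum_\alpha\binom{|\alpha|}{\alpha}X^\alpha Y^\alpha$.

Define a linear functional by $\ell(Y^\alpha)=P_\alpha/\binom{|\alpha|}{\alpha}$, so that $\ell(1)=1$. Write the $A_l$ in the basis $1,\epsilon v_2,\dots,\epsilon v_k$, where the $v_j$ form a basis of $\ker\ell$. The first coordinate in this basis is $\ell$. Hence the first row of $G$ is $(P,\epsilon\,\ell(Gv_2),\dots,\epsilon\,\ell(Gv_k))$. Each $\ell(Gv_j)$ is a polynomial in the $X_l$, so it is bounded on the imaginary axis. Let $\epsilon\to0$. ∎

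## 3 The high-frequency spectrum of chaos

In [3], chaos is approximated by noise with an exponential autocorrelation. That approximation misses the smoothness which feedback of higher rank can exploit, so we need the true tail of $S$.

A heuristic indicates what to expect. A neuron whose potential crosses zero at speed $u$ emits the waveform $\tanh(ut)$, whose power decays as $e^{-\pi|\omega|/u}$. Such speeds have weight $e^{-u^2/2V}$. The product is largest when $u^3=\pi V|\omega|$. In SM Section B we prove that this estimate survives the self-consistency in (2).

**Theorem 4.** *In any state satisfying (2), $S$ is continuous and positive, and*

$$\lim_{|\omega|\to\infty}\frac{\log S(\omega)}{|\omega|^{2/3}}=-a,\qquad a=\frac32\Big(\frac{\pi^2}{V}\Big)^{1/3}. \tag{8}$$

Put $S_\beta(\omega)=e^{-\beta|\omega|^{2/3}}$. Theorem 4 gives $S\le C_\beta S_\beta$ for $0<\beta<a$ and $S\ge c_\beta S_\beta$ for $\beta>a$. The variance (3) is linear and monotone in $S$. It therefore suffices to prove Theorem 2 for the spectrum $S_\beta$, with $\Lambda=8\beta^3/(27d^2)$, and then let $\beta\to a$ from either side. **In Sections 4–6 we take $S=S_\beta$.**

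We will use the one-sided stable density $\psi_\beta$ of index $2/3$ [19]. It is bounded and continuous, vanishes for $t\le0$, is positive for $t>0$, and satisfies

$$\hat\psi_\beta(s)=e^{-\beta s^{2/3}},\qquad \log\psi_\beta(t)\sim-\frac{4\beta^3}{27t^2}\quad(t\downarrow0). \tag{9}$$

Since $\cos(\pi/3)=1/2$, we have $|\hat\psi_\beta(i\omega)|^2=S_\beta(\omega)$.

## 4 Unlimited delays and the error of prediction

The kernel $K$ of any stable design vanishes before time $d$. Plancherel's theorem therefore gives

$$\|T\|^2=2\pi\int_0^\infty(\psi_\beta+K*\psi_\beta)^2\,dt\ \ge\ 2\pi\int_0^d\psi_\beta^2\,dt .$$

To approach this bound, let $f$ have Laplace transform $e^{-\beta s^{2/3}}/(1+s)$. This function is outer in the Hardy space $H^2$ of the right half-plane. Indeed, it is continuous and nonzero up to the boundary, and its logarithm is $o(s)$ as $s\to+\infty$.

By the Beurling–Lax theorem [20], the right translates of a function with outer transform span a dense subspace of $L^2(0,\infty)$. So finite real sums $\sum_l\lambda_lf(t-d_l)$ with $d_l\ge d$ approximate $\psi_\beta1_{t>d}$ in $L^2$. Applying Lemma 3 to $P=1-\sum_l\lambda_lX_l$ and using (9), we obtain

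$$\mathcal E_\infty(d)=2\pi\int_0^d\psi_\beta^2\,dt=\exp\Big(-(1+o(1))\frac{8\beta^3}{27d^2}\Big). \tag{10}$$

This proves (4) and the positivity of $\mathcal E_\infty$.

The result has a simple reading in the chaotic state. The increment $h(d)-h(0)$ has variance $(1+o(1))Vd^2$. To leading exponential order, $\sqrt{\mathcal E_\infty}$ is thus the probability that a membrane potential moves by more than $\pi$ during one delay.

## 5 The role of the number of delays

We now fix $m$ and put $R=d^{-2m/(m+2)}$. Throughout this section $d$ is small, and constants depend only on $m$ and $\beta$.

### 5.1 Few delays allow few changes of sign

Accurate extrapolation requires a kernel that alternates rapidly in sign. The rank of a design does not limit such alternation, but the number of terms in (7) does.

**Lemma 5.** *A real function $F(t)=\sum_{i=1}^n\lambda_i(t-\tau_i)_+^{n_i}$ with integers $n_i\ge0$ has at most $2n$ sign changes.*

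*Proof.* Say that a signed measure has at most $Z$ sign changes if the line splits into $Z+1$ consecutive intervals, on each of which the measure is nonnegative or nonpositive. Single points count as intervals.

Let $F_r$ be the $r$th piecewise derivative of $F$, taken right-continuous. Then $F_r(t)=\nu_r(-\infty,t]$, where $\nu_r$ is $F_{r+1}\,dt$ plus one atom for each $i$ with $n_i=r$. Each atom adds at most two sign changes.

Suppose $F_r$ strictly alternates in sign at $y_0<\dots<y_Z$. Then so do the $\nu_r$-masses of $(-\infty,y_0],(y_0,y_1],\dots,(y_{Z-1},y_Z]$, and $\nu_r$ has at least $Z$ sign changes. Hence $F_r$ has at most $2\#\{i:n_i=r\}$ more sign changes than $F_{r+1}$. Sum over $r$, noting that $F_r=0$ for large $r$. ∎

Take any stable design with $m$ delays. Set $t_0=0$ and

$$t_j=\sup\{t:\ (-1)^{j-1}K\ge0\text{ a.e. on }(t_{j-1},t)\}.$$

Then $t_1\ge d$. The function $e^tK$ is piecewise polynomial, so $(-1)^jK>0$ just to the right of each finite $t_j$.

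At most $(2t_j/d)^m-1$ terms of (7) have $\alpha\cdot\mathbf d\le t_j$. Their sum agrees with $K$ up to a time slightly beyond $t_j$, so it has at least $j-1$ sign changes. Lemma 5 gives

$$j\le2(2t_j/d)^m\le(4t_j/d)^m. \tag{11}$$

### 5.2 A lower bound for every design

We build a test signal that the feedback can only reinforce at one chosen instant. Put $L=d^{m/(m+2)}$, so that $R=L^{-2}=(L/d)^m$. Let $Z$ be the number of $j\ge1$ with $t_j<L$. By (11), $Z\le4^mR$. Define

$$Q(t)=\prod_{j=1}^Z\Big(1-\frac t{t_j}\Big),\qquad \sigma=\frac{4^mR}{L},\qquad f(y)=\psi_{2\beta}(y)\,e^{-\sigma y}\,Q(L-y).$$

Then $Q(0)=1$ and $QK\ge0$ a.e. on $(0,L)$. By (9),

$$(f+K*f)(L)\ \ge\ f(L)=\psi_{2\beta}(L)\,e^{-\sigma L}\ \ge\ e^{-CR}. \tag{12}$$

We next bound the spectrum of $f$. Write $F(s)=e^{-2\beta s^{2/3}}$, so that $\hat f(s)=Q(L+\partial_s)F(s+\sigma)$. In the closed right half-plane, $|F(s)|\le e^{-\beta|s|^{2/3}}$. For $r\le Z$, Cauchy's estimate on the disc of radius $\sigma$ about $\sigma+i\omega$ gives

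$$|F^{(r)}(\sigma+i\omega)|\le r!\,\sigma^{-r}e^{\beta\sigma^{2/3}}S_\beta(\omega)\le L^r\,e^{CR}\,S_\beta(\omega).$$

Here we used $Z/\sigma\le L$ and $\sigma=4^mR^{3/2}$.

The coefficients of $Q(L-y)$ are dominated in absolute value by those of $(L+y)^Z/\prod_jt_j$. Also, (11) gives $2L/t_j\le(8^mR/j)^{1/m}$. Therefore

$$|\hat f(i\omega)|\le e^{CR}S_\beta(\omega)\prod_{j=1}^Z\frac{2L}{t_j}\le e^{CR}S_\beta(\omega)\Big(\frac{(8^mR)^Z}{Z!}\Big)^{1/m}\le e^{C'R}S_\beta(\omega).$$

Fourier inversion in (12), followed by the Cauchy–Schwarz inequality, yields

$$e^{-CR}\le\frac1{2\pi}\int|\hat f(i\omega)|\,|T(i\omega)|\,d\omega\le e^{C''R}\,\|T\|.$$

No constant depends on the design. Hence $\mathcal E_m(d)\ge e^{-O(R)}$, which is the lower bound in (5).

### 5.3 A matching construction

Let $m\ge2$; the case $m=1$ follows from Section 6. Choose $d_l=d+\eta\xi_l$, where the $\xi_l>0$ are rationally independent. There are $D_j=\binom{j+m-1}{m-1}$ monomials of degree $j$, namely

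$$X^\alpha=\frac{e^{-sjd}}{(1+s)^j}\,e^{-s\eta\,\alpha\cdot\xi},\qquad|\alpha|=j,$$

and the numbers $\alpha\cdot\xi$ are distinct.

For $r<D_j$, take the divided difference of $t\mapsto e^{-st}$ at $r+1$ of the points $\eta\,\alpha\cdot\xi$. It tends to $(-s)^r/r!$ as $\eta\to0$, and on the imaginary axis it is bounded by $|s|^r/r!$. By dominated convergence, real homogeneous polynomials of degree $j$ in the $X_l$ approximate $e^{-sjd}(1+s)^{-j}P(s)$ in $\|\cdot\|$ as $\eta\to0$, for any real $P$ of degree below $D_j$.

Since $m\ge2$, we have $D_j\ge D_n+j-n$ for $j\ge n$. We may thus take $P=(1+s)^{j-n}P_j$ with $\deg P_j<D_n$. Lemma 3 then shows that $\mathcal E_m(d)\le\|T\|^2$ for every real filter

$$T(s)=1-(1+s)^{-n}\sum_{j=n+1}^{2n}e^{-sjd}P_j(s),\qquad\deg P_j<D_n. \tag{13}$$

We choose the $P_j$ by extrapolation. Put $\ell=nD_n$, and now let $L=2nd$. Let $H(t)$ be the polynomial of degree below $\ell$ that interpolates $f(t)=e^{-st}$ with multiplicity $D_n$ at each node $jd$, $n<j\le2n$. Then $(1-\partial_t)^nH(0)$ is a real linear combination of the data $(-s)^re^{-sjd}$, $r<D_n$. Also $(1-\partial_t)^nf(0)=(1+s)^n$. So

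$$T(s)=(1+s)^{-n}\,(1-\partial_t)^n(f-H)\big|_{t=0}$$

has the form (13).

Take $s=i\omega$ and $r\le n<\ell$. By Rolle's theorem, the real and imaginary parts of $(f-H)^{(r)}$ each have at least $\ell-r$ zeros in $[0,L]$, counted with multiplicity. The interpolation remainder formula gives

$$|(f-H)^{(r)}(0)|\le\frac{2|\omega|^\ell L^{\ell-r}}{(\ell-r)!},\qquad\text{hence}\qquad|T(i\omega)|\le2\Big(1+\frac\ell L\Big)^n\frac{|\omega L|^\ell}{\ell!}.$$

Since $\int\omega^{2\ell}S_\beta\,d\omega\le(C\ell)^{3\ell}$, it follows that

$$\|T\|^2\le(1+\ell/L)^{2n}\,(C'\ell L^2)^\ell .$$

Here $\ell\asymp n^m$ and $\ell L^2\asymp n^{m+2}d^2$. Take $n=\lfloor\epsilon\,d^{-2/(m+2)}\rfloor$, with $\epsilon$ fixed and small enough that $C'\ell L^2\le e^{-2}$. Then $\ell\asymp R$. The first factor is $e^{O(n\log(1/d))}$, which is $e^{o(\ell)}$ because $m\ge2$. Hence $\mathcal E_m(d)\le e^{-cR}$, completing (5) for $m\ge2$.

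## 6 The optimal code with a single delay

We return to the circuit equation of [3], in which all synapses share one delay. Suppose first that $d_1=d\le1$. Then $T$ is a rational function of

$$\zeta=d/X_1(s)=d(1+s)e^{sd},$$

and it equals $1$ at $\zeta=\infty$.

**The stability curve.** At $s=i\theta/d$ we have $\zeta=(d+i\theta)e^{i\theta}$. The modulus of this point increases with $|\theta|$. Its argument increases with $\theta$ and reaches $\pi$ at some $\theta_d\in(\pi/2,\pi)$. The range $|\theta|\le\theta_d$ therefore traces a Jordan curve $\mathcal C_d$ that is star-shaped about $0$.

Every point on or outside $\mathcal C_d$ comes from some $s$ with $\operatorname{Re}s\ge0$. To see this, start at $s=i\theta/d$ and follow the flow $\dot s=(d+1/(1+s))^{-1}$. This velocity is bounded and has positive real part. Along the flow $\log\zeta$ increases at unit rate, so $\zeta$ runs out along a ray. Consequently, the filter of a stable design has no poles on or outside $\mathcal C_d$.

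Let $\Psi_d$ map the exterior of the unit disc conformally onto the exterior of $\mathcal C_d$, with $\Psi_d(\infty)=\infty$ and $\Psi_d'(\infty)>0$. The image of uniform measure on the circle is the harmonic measure $\mu_d$.

As $d\to0$ we have $\theta_d\to\pi/2$, and the parametrized curves converge uniformly to $\mathcal C_0$. Radó's theorem [21, Ch. 2] says that the normalized conformal maps of uniformly convergent Jordan curves converge uniformly up to the boundary. Since $|\theta|$ and $|\zeta|$ differ by at most $d$,

$$\Gamma_d:=\int|\theta|^{2/3}d\mu_d\to\Gamma,\qquad\Psi_d'(\infty)\to\Psi_0'(\infty)>0. \tag{14}$$

**Lower bound.** The function $\log|T|$ is subharmonic outside $\mathcal C_d$, so $\int\log|T|\,d\mu_d\ge0$. The curve is rectifiable, so $\Psi_d'$ lies in $H^1$ [21, Ch. 6]. Hence the mean of $\log|\Psi_d'|$ over the circle is at least $\log\Psi_d'(\infty)$.

The parametrization by $\theta$ has speed $|1+d+i\theta|\le4$. Pulling back to the circle and applying Jensen's inequality, we find

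$$\|T\|^2\ge\frac1{4d}\int_{\mathcal C_d}|T|^2e^{-\beta|\theta/d|^{2/3}}\,|\mathrm d\zeta|\ \ge\ \frac{\pi\Psi_d'(\infty)}{2d}\,e^{-\beta\Gamma_dd^{-2/3}}. \tag{15}$$

**Upper bound.** Walsh's theorem [22] says that real parts of polynomials are uniformly dense in the continuous real functions on a Jordan curve. We apply it in the variable $X_1=d/\zeta$. It gives a polynomial $H$ such that

$$\big|\operatorname{Re}H(X_1(i\omega))-\tfrac\beta2|\omega|^{2/3}\big|\le1\qquad\text{for }|\omega|\le\omega_d:=\theta_d/d .$$

By conjugation symmetry we may take its coefficients real. The mean value property gives $2H(0)\ge\beta\Gamma_dd^{-2/3}-2$.

Let $T=\exp(H(X_1)-H(0))$. On $|X_1|\le1$ this is a uniform limit of real polynomials with constant term $1$, so Lemma 3 gives $\mathcal E_1(d)\le\|T\|^2$. For $|\omega|>\omega_d$ the point $\zeta$ lies outside $\mathcal C_d$, where the maximum principle applies. Thus, for all $\omega$,

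$$|T(i\omega)|^2\le\frac{e^{4-\beta\Gamma_dd^{-2/3}}}{S_\beta(\min(|\omega|,\omega_d))},\qquad\text{hence}\qquad\|T\|^2\le\frac Cd\,e^{-\beta\Gamma_dd^{-2/3}}. \tag{16}$$

It remains to allow $d_1>d$ in the lower bound. Given $\epsilon>0$, (14) and (15) provide a $d_\epsilon>0$ such that $E\ge\exp(-(\beta\Gamma+\epsilon)d^{-2/3})$ whenever $d\le d_1\le d_\epsilon$. For $d_1\ge d_\epsilon$ we have $E\ge\mathcal E_\infty(d_\epsilon)>0$. We conclude that $\log\mathcal E_1(d)\sim-\beta\Gamma d^{-2/3}$. This is (6), and it completes the proof of Theorem 2.

## 7 Discussion

Within stationary mean-field theory for noiseless tanh networks, we have found how far stable low-rank feedback can suppress chaos at a readout. The findings are that (1) the $d^2$ law of rank-one feedback can be improved to a stretched exponential, and no further; (2) with one delay, the floor is set by an average of the log spectrum over the boundary of the stability region; (3) each additional delay raises the exponent, because it lets the feedback kernel change sign more often; and (4) only an unbounded number of delays reaches the limit set by prediction.

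Strong balance remains necessary. The identity $\mathbf e_1^T=\mathbf e_1^TG\,(I-\sum_lX_lA_l)$ gives

$$E\ge\frac{q(0)}{\big(1+\sum_l\|A_l\|\big)^2},$$

so designs near the floor have very large coefficients. In the rank-one model, strong feedback causes oscillations. The nilpotent designs of Lemma 3 avoid that instability at any strength.

The scope of these results is limited in several ways. We take $N\to\infty$ before optimizing, and we do not estimate the network size or the precision of tuning needed to approach the floor. The construction for $m\ge2$ uses closely spaced delays. Proposition 1 assumes that the unstructured network is in the state (2), and it treats stimuli of order $N^{-1/2}$. Finally, the lower bounds do not cover feedback that is fitted to $\mathcal J$ or that moves the network to another state, for instance by extinguishing the chaos.

# Supplementary material

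## A. From the nonlinear network to the variance formula

We prove Proposition 1. Fix a time horizon $t_*$ and work on the event $\|\mathcal J\|\le3$, whose complement has exponentially small probability. Error terms below are small in probability both at each fixed time and in $L^2(0,t_*)$.

For $t\ge0$ put $\mathbf y=N^{-1/2}W^T\mathbf r$ and $\mathbf y^0=N^{-1/2}W^T\mathbf r^0$. Set both to zero for $t<0$. The difference $\boldsymbol\delta=\mathbf h-\mathbf h^0$ obeys

$$(1+\partial_t)\boldsymbol\delta=g\mathcal J(\mathbf r-\mathbf r^0)(t-d)+N^{-1/2}W\mathbf f,\qquad\mathbf f(t)=\mathbf b\,x_0+\sum_lM_l\,\mathbf y(t-d_l).$$

We have $\|\mathbf r-\mathbf r^0\|\le\|\boldsymbol\delta\|$, $\|W\|=O_P(\sqrt N)$ and $\langle\|\mathbf y^0(t)\|^2\rangle\le k$. Gronwall's inequality gives $\sup_t\|\boldsymbol\delta\|+\|\mathbf f\|_{L^2}=O_P(1)$.

**Linearization.** Let $D(t)=\operatorname{diag}(1-r_i^0(t)^2)$. Let $U(t,t')$ be the fundamental solution of $(1+\partial_t)\mathbf u=g\mathcal JD(t-d)\mathbf u(t-d)$. It has bounded operator norm and is independent of $W$. Define

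$$\bar{\boldsymbol\delta}(t)=\int_0^tN^{-1/2}U(t,t')W\,\mathbf f(t')\,dt'.$$

Given $\mathcal J$ and $\mathbf h^0$, the entries of $N^{-1/2}UW$ are centered Gaussians of variance $O(1/N)$. The expected sum of their fourth powers is $O(1/N)$. The Minkowski and Cauchy–Schwarz inequalities then give $\|\bar{\boldsymbol\delta}\|_4^2=O_P(N^{-1/2})$.

The remainder $\mathbf z=\mathbf r-\mathbf r^0-D\bar{\boldsymbol\delta}$ satisfies

$$\|\mathbf z\|\le\|\boldsymbol\delta-\bar{\boldsymbol\delta}\|+\|\bar{\boldsymbol\delta}\|_4^2,\qquad(1+\partial_t)(\boldsymbol\delta-\bar{\boldsymbol\delta})=g\mathcal J\mathbf z(t-d).$$

Gronwall's inequality gives $\|\mathbf z\|=o_P(1)$, and therefore

$$\mathbf y(t)=\mathbf y^0(t)+\int_0^t\frac1NW^TD(t)U(t,t')W\,\mathbf f(t')\,dt'+o_P(1). \tag{S1}$$

**The response kernel.** Conditionally, the matrix in (S1) has mean $N^{-1}\operatorname{tr}(DU)\,I$ and entries of variance $O(1/N)$. Because of the delay, the expansion of $U$ in powers of $\mathcal J$ has at most $1+t_*/d$ terms. The zeroth term contributes $e^{-(t-t')}N^{-1}\operatorname{tr}D(t)$, which tends to $\gamma e^{-(t-t')}$ by hypothesis. The others are integrals of

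$$\chi=N^{-1}\operatorname{tr}(D_0\mathcal JD_1\cdots\mathcal JD_n),\qquad n\ge1,$$

where the $D_i$ are diagonal with entries in $[0,1]$. These matrices depend on $\mathcal J$, so we show that $\chi\to0$ uniformly over all of them.

Fix deterministic $D_i$. A closed walk contributes to $\langle\chi\rangle$ only if it uses each of its directed edges at least twice. It then visits at most $n/2$ vertices, so $\langle\chi\rangle=O(1/N)$.

On $\{\|\mathcal J\|\le3\}$, the function $\chi$ is $O(N^{-1/2})$-Lipschitz in the Frobenius norm. Extend it to all matrices with the same Lipschitz constant. This changes its mean by $o(1)$, uniformly in the $D_i$, because both versions have bounded second moments. Gaussian concentration bounds the probability of a deviation $\epsilon$ by $2e^{-c\epsilon^2N^2}$. An $\epsilon$-net for $(D_0,\dots,D_n)$ in operator norm has only $e^{O(N)}$ elements. A union bound proves the uniform convergence.

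**Conclusion.** By dominated convergence, the kernel in (S1) may be replaced by $\gamma e^{-(t-t')}I$. Let $\mathbf K\in L^1$ have transform $G-I$. Solving the resulting Volterra equation gives

$$\mathbf y=\mathbf u+\mathbf K*\mathbf u+o_P(1),\qquad\mathbf u(t)=\mathbf y^0(t)+\gamma(1-e^{-t})\,\mathbf b\,x_0 .$$

Given $\mathbf r^0$, the process $\mathbf y^0$ is centered Gaussian. Its covariance is bounded and converges in probability to $q(t-t')I$. Hence $y_1(t)=\sqrt N\hat x(t)$ has a Gaussian limit. Since $\mathbf K$ is integrable, as $t\to\infty$ the limiting mean tends to $\gamma\,\mathbf e_1^TG(0)\mathbf b\,x_0=x_0$ and the limiting variance tends to (3). ∎

## B. The tail of the chaotic spectrum

We prove Theorem 4. Put $\rho=\Delta/\Delta_0$, $v=V/\Delta_0$ and $\kappa=\pi/\sqrt{\Delta_0}$, so that $a=\frac32(\kappa^2/v)^{1/3}$.

### B.1 A convolution equation

Let $\phi_n$ be the coefficients of $z\mapsto\tanh(\sqrt{\Delta_0}\,z)$ in the Hermite polynomials orthonormal for the standard Gaussian measure. They vanish for even $n$. For odd $n$, combine Gaussian integration by parts with the identity $\tanh x=\int_0^\infty\sin(ux)/\sinh(\pi u/2)\,du$ to get

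$$|\phi_n|=\frac1{\sqrt{\Delta_0\,n!}}\int_0^\infty\frac{y^ne^{-y^2/2}}{\sinh(\kappa y/2)}\,dy .$$

The numerator is at most $(n/e)^{n/2}e^{-(y-\sqrt n)^2/2}$ everywhere, and at least $(n/e)^{n/2}e^{-1}$ on $[\sqrt n,\sqrt n+1]$. The range $y\le1$ contributes $O(1)$ to the integral. By Stirling's formula, the numbers $c_n=g^2\phi_n^2/\Delta_0$ satisfy

$$c_n>0,\qquad\log c_n=-\kappa\sqrt n+O(\log n)\qquad(n\text{ odd},\ n\to\infty). \tag{S2}$$

Mehler's formula gives $q=\sum\phi_n^2\rho^n$, so (2) reads $\rho-\ddot\rho=\sum c_n\rho^n$. Integrating once and using $\rho(\infty)=0$,

$$\dot\rho^2=\rho^2\,(1-\Phi(\rho)),\qquad\Phi(y)=\sum_n\frac{2c_n}{n+1}\,y^{n-1}.$$

Since $\dot\rho(0)=0$, we have $\Phi(1)=1$, and hence $\Phi(0)<1$. It follows that $\rho$ decays exponentially.

Thus $\rho$ is the characteristic function of an even probability density $p$ of variance $v$, and $p$ and all its derivatives are bounded. Taking Fourier transforms,

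$$(1+\omega^2)\,p(\omega)=\sum_nc_n\,p^{*n}(\omega)=\frac{g^2}{\Delta_0}\,S(\omega). \tag{S3}$$

In particular, $S$ is continuous, and $S$ and $p$ have the same decay rate in the sense of (8).

### B.2 Lower bound

Since $\rho$ is integrable, the local central limit theorem [23, XV.5] applies. It gives $\sqrt{v\ell}\,p^{*\ell}(\sqrt{v\ell}\,y)\to\varphi(y)$ uniformly in $y$, where $\varphi$ is the standard normal density. With (S3), this shows that $S>0$ everywhere.

Fix $\nu,L>0$. As $\omega\to\infty$, choose odd integers

$$j\sim\frac{\omega^{2/3}}{v\nu L^2},\qquad\ell\sim v\nu^2L^2\,\omega^{2/3}.$$

Then $j\ell\sim\nu\omega^{4/3}$ and $\omega/j\sim L\sqrt{v\ell}$.

Write $p^{*j\ell}(\omega)$ as a $j$-fold convolution of $p^{*\ell}$. For $1\le i<j$, restrict the $i$th partial sum to the interval of length $\sqrt{v\ell}$ centered at $i\omega/j$. For large $\omega$, each of the $j$ factors is then at least $\varphi(L+2)/\sqrt{v\ell}$. Hence $p^{*j\ell}(\omega)\ge\varphi(L+2)^j/\sqrt{v\ell}$.

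Keeping only the term $n=j\ell$ in (S3), we obtain

$$\liminf_{\omega\to\infty}\frac{\log S(\omega)}{\omega^{2/3}}\ge-\kappa\sqrt\nu+\frac{\log\varphi(L+2)}{v\nu L^2}.$$

As $L\to\infty$ the right side tends to $-\kappa\sqrt\nu-1/(2v\nu)$. At $\nu=(\kappa v)^{-2/3}$ this equals $-a$.

### B.3 Upper bound

Let $m_{2j}=\int\omega^{2j}p\,d\omega$. The $2j$th moment of $p^{*n}$ is at most $n^{2j}m_{2j}$, so (S2), (S3) and induction show that all moments are finite. Define $u_j$ by

$$m_{2j+2}=\tfrac v2\,(2j+2)!\,u_j,\qquad u_0=1 .$$

The formal moment generating function of $p$ is then $1+\frac v2t^2\sum_lu_lt^{2l}$, and that of $p^{*n}$ is its $n$th power. For $j\ge1$, take the $2j$th moment of (S3) and drop the term $m_{2j}$ on the left. This gives

$$u_j\le\frac2v\sum_{i=1}^jf_i\Big(\frac v2\Big)^i\sum_{l_1+\dots+l_i=j-i}u_{l_1}\cdots u_{l_i},\qquad f_i=\sum_nc_n\binom ni . \tag{S4}$$

Fix $\lambda>2v/\kappa^2$, and choose $\kappa'<\kappa$ such that $\lambda_0:=2v/\kappa'^2<\lambda$. We have $n^i\le(2i)!\,\kappa'^{-2i}e^{\kappa'\sqrt n}$ and $(2i)!\le4^i(i!)^2$. With (S2), these give $\frac2vf_i(v/2)^i\le C\,i!\,\lambda_0^i$.

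Write $(B)_j=B(B+1)\cdots(B+j-1)$. We claim that $u_j\le\lambda^j(B)_j$ for all $j$ if $B$ is large enough. This holds for $j=0$. Suppose it holds below $j$. The inner sum in (S4) has $\binom{j-1}{i-1}$ terms, each at most $\lambda^{j-i}(B)_{j-i}$. Moreover,

$$i!\binom{j-1}{i-1}(B)_{j-i}=i\,\frac{(j-1)!}{(j-i)!}\,(B)_{j-i}\le\frac iB\,(B)_j .$$

Therefore

$$u_j\le\lambda^j(B)_j\cdot\frac CB\sum_{i\ge1}i\,(\lambda_0/\lambda)^i .$$

The last factor is at most $1$ for a choice of $B$ independent of $j$, which proves the claim.

Stirling's formula now gives $m_{2j}\le(4\lambda j^3/e^3)^je^{o(j)}$. Apply Markov's inequality with $j=\lfloor(\omega^2/4\lambda)^{1/3}\rfloor$, and then let $\lambda\downarrow2v/\kappa^2$. We obtain

$$\Pi(\omega):=\int_\omega^\infty p\ \le\ \exp\big(-(a-o(1))\,\omega^{2/3}\big).$$

It remains to make this bound pointwise. Fix an integer $r\ge1$ and a bounded kernel on $[-1,1]$ that reproduces polynomials of degree below $r$. Rescale the kernel to width $\eta\le1$ and convolve it with $p$. Since $p^{(r)}$ is bounded,

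$$p(\omega)\le C_r\big(\eta^{-1}\Pi(\omega-1)+\eta^r\big).$$

The choice $\eta=\Pi(\omega-1)^{1/(r+1)}$ gives $p(\omega)\le2C_r\,\Pi(\omega-1)^{r/(r+1)}$. As $r$ is arbitrary, $\limsup_{\omega\to\infty}\omega^{-2/3}\log p(\omega)\le-a$. Together with (S3) and Section B.2, this proves (8). ∎
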